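\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathcal N}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Wasserstein dimension and empirical measures under moment conditions: sharp bounds and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $\R^d$ with a moment of order $rp$ and upper Wasserstein dimension at most $s$, where $2\le 2p\le s<d$. Dedecker and Merlev\`ede asked whether their rates for the empirical Wasserstein distance of order $p$ remain true when $d$ is replaced by any $d'\in(s,d]$. These rates involve $d$ when $r\ge d/(d-p)$. In that range, and allowing constants that depend on $\mu$, we show that the answer is positive for all such $\mu$ if and only if $1/r\le p/s+(s-2p)/d$, and we compute the exact worst-case exponent. We also prove that the dimension read from the mean rate is at least half the Wasserstein dimension, and that this factor is optimal. Finally, on bounded spaces and for $s>2p$, the exponent $sp/(s-2p)$ in the covering condition of Dudley and of Weed and Bach can be lowered to $sp/(s-p)$, and no further.
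\end{abstract}

\section{Introduction and notations}

Fix $p\ge1$. Let $X,X_1,X_2,\ldots$ be i.i.d.\ random variables with law $\mu$ on a Polish metric space $(E,\rho)$, and let $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. The Wasserstein distance is given by
$$
W_p^p(\nu,\mu)=\inf_\pi\int\rho(x,y)^p\,\pi(dx,dy)\,,
$$
where $\pi$ runs over the couplings of $\nu$ and $\mu$. Choose $o\in E$, and put $|x|=\rho(o,x)$,
$$
H(t)=\P(|X|>t)\,,\qquad \|X\|_q^q=\E|X|^q\,,\qquad \|X\|_{q,w}^q=\sup_{t>0}t^qH(t)\,.
$$
We always assume that $\|X\|_p<\infty$. Two settings are treated together. If $d$ is finite, $E$ is the Euclidean space $\R^d$ and $o=0$. The value $d=\infty$, with $1/d=0$, means that $E$ is arbitrary; our examples then live in the Hilbert space $\ell^2$.

Let $\N_\varepsilon(\mu,\tau)$ be the least number of closed balls of radius $\varepsilon$ whose union has measure at least $1-\tau$. Following Dudley \cite{D}, who considered $p=1$, Weed and Bach \cite{WB} define the upper Wasserstein dimension by
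\begin{equation}\label{dstar}
d_p^*(\mu)=\inf\Big\{s>2p:\ \limsup_{\varepsilon\to0}\frac{\log\N_\varepsilon(\mu,\varepsilon^{sp/(s-2p)})}{\log(1/\varepsilon)}\le s\Big\}\,.
\end{equation}
(They use balls of diameter $\varepsilon$, which gives the same number.) We compare it with the \emph{empirical dimension}
$$
e_p(\mu)=\inf\big\{\sigma>2p:\ \E W_p^p(\mu_n,\mu)=O(n^{-p/\sigma})\big\}\,.
$$
Both numbers are at least $2p$, so only rates slower than $n^{-1/2}$ are concerned. Proposition 5 of \cite{WB} gives $e_p(\mu)\le d_p^*(\mu)$ when $E$ is compact.

For measures on $\R^d$ with a weak or strong moment of order $rp$, $r>1$, Dedecker and Merlev\`ede \cite{DM} obtained deviation inequalities, Baum--Katz type theorems, almost sure rates and moment bounds, extending the work of Fournier and Guillin \cite{FG}. When $d>2p$, their rate for $W_p^p(\mu_n,\mu)$ is $n^{-p/d}+n^{-(r-1)/r}$, up to logarithms in some statements. In their introduction they ask whether, for singular measures, $d$ may be replaced by any $d'\in(d_p^*(\mu),d]$.

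We show that this is false in general, and we determine exactly when it is true. For $2p\le s<d$ and $r>1$ with $1-1/r\ge p/d$, set
\begin{equation}\label{Ddef}
D(s,r,d)=\frac{s-p}{1-1/r+(s-2p)/d}\,,\qquad r_*(s,d)=\Big(\frac ps+\frac{s-2p}{d}\Big)^{-1}.
\end{equation}
If $d_p^*(\mu)=s$ and $\|X\|_{rp,w}<\infty$, we prove that
$$
\max\{2p,\,s/2\}\ \le\ e_p(\mu)\ \le\ \max\{s,\,D(s,r,d)\}\,.
$$
The lower bound is attained, and so is the upper bound among the measures with $d_p^*(\mu)\le s$. We have $D(s,r,d)>s$ exactly when $r<r_*(s,d)$. The counterexamples in this range are explicit and purely atomic, and their lower bounds hold for every realization of the sample.

The closest positive result is due to Dedecker, Fischer and Michel \cite{DFM}. They replace $d$ by $\alpha$ in the deviation inequalities of \cite{FG,DM}, provided that the part of the support in $B(o,R)$ can be covered by $O((R/\varepsilon)^\alpha)$ balls of radius $\varepsilon$, uniformly in $R$. Conditions of this type were used for the mean in \cite{BLG,SH}. They bear on the whole support at all scales, whereas \eqref{dstar} neglects a small mass. Chakraborty, Berthet and Bartlett \cite{CBB} handle unbounded measures by modifying the definition of the dimension according to the available moment. Here we keep $d_p^*(\mu)$, as in the question. We also find the optimal amount of mass that a covering condition may neglect, which improves the theorems of Dudley and of Weed and Bach even on compact spaces.

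Section \ref{main} contains the comparison of the two dimensions. Section \ref{dud} deals with general covering conditions. Section \ref{transfer} turns rates in mean into the other types of results considered in \cite{DM}. All proofs are in Section \ref{proofs}.

We write $f\ll g$ if $f\le Cg$ with $C$ depending only on the exponents involved ($p,d,r,s,\ldots$), and $f\asymp g$ if $f\ll g\ll f$. Constants in $O(\cdot)$ may also depend on $\mu$.

\section{Wasserstein dimension under moment conditions}\label{main}

\subsection{The worst possible rate}

\begin{Theorem}\label{T1}
Let $2p\le s<d\le\infty$, let $r>1$ satisfy $1-1/r\ge p/d$, and let $D=D(s,r,d)$.
\begin{itemize}
\item[(i)] If $d_p^*(\mu)\le s$ and $\|X\|_{rp,w}<\infty$, then $e_p(\mu)\le\max\{s,D\}$.
\item[(ii)] There is a purely atomic $\mu$ with $d_p^*(\mu)\le s$ and $\|X\|_{rp}<\infty$ such that, for every realization of the sample,
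$$
\lim_{n\to\infty}n^{p/D}\,W_p^p(\mu_n,\mu)=\infty\,.
$$
\item[(iii)] There is a compactly supported $\mu$ with $d_p^*(\mu)\le s$ such that $W_p^p(\mu_n,\mu)\gg n^{-p/s}$ for every realization.
\end{itemize}
Hence the bound in (i) is attained for all values of the parameters.
\end{Theorem}

Item (iii) is classical and is included for completeness. The new exponent is a convex combination of the two exponents of \cite{DM}:
\begin{equation}\label{convex}
\frac pD=\frac pd+\frac{p}{s-p}\Big(1-\frac1r-\frac pd\Big)\,.
\end{equation}
Theorem \ref{T1} answers the question of \cite{DM} as follows.

\begin{Corollary}\label{answer}
Let $p,s,r,d$ be as in Theorem \ref{T1}.
\begin{itemize}
\item Suppose that $r\ge r_*(s,d)$. If $d_p^*(\mu)\le s$ and $\|X\|_{rp,w}<\infty$, then $\E W_p^p(\mu_n,\mu)=O(n^{-p/d'})$ for every $d'>s$. If $\|X\|_{rp}<\infty$, this rate also holds in ${\mathbb L}^r$ and almost surely.
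\item Suppose that $r<r_*(s,d)$. Then $s<D\le d$, and the measure of Theorem \ref{T1}(ii) satisfies, for every $d'\in(s,D)$, every $a>0$ and every realization,
$$
\lim_{n\to\infty}\frac{W_p^p(\mu_n,\mu)}{n^{-(r-1)/r}+(\log n)^an^{-p/d'}}=\infty\,.
$$
\end{itemize}
\end{Corollary}

\begin{Remark}
In the first case, the deviation and Baum--Katz type results of \cite{DM} also hold with $d'$ in place of $d$ (see Remark \ref{Rtransfer}). The constants have to depend on $\mu$, because finitely supported measures have $d_p^*=2p$ and approximate the uniform law on the cube. The second case rules out even this weak reading of the question. If $r<d/(d-p)$, the rates of \cite{DM} do not involve the dimension, and there is nothing to decide.
\end{Remark}

\begin{Remark}
Formal substitution in \cite{DM} suggests that the exponent $p/s$ only requires $r\ge s/(s-p)$. The true threshold is larger whenever $s>2p$, and it exceeds $2$ exactly when $2p<s<d/2$. In that range even the condition $\int_0^\infty t^{p-1}\sqrt{H(t)}\,dt<\infty$ of \cite{DM} is insufficient. For instance, if $p=1$, $d=12$ and $s=4$, then $r_*=12/5$, and under a second moment the worst exponent is $2/9$ instead of $1/4$.

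For $d=\infty$ we have $r_*p=s$. So, \emph{in any Polish space, a moment of order $d_p^*(\mu)$ guarantees that $e_p(\mu)\le d_p^*(\mu)$}. For any order in $(p,s)$, there are counterexamples with $d_p^*(\mu)\le s$ in $\R^d$ for large $d$.
\end{Remark}

The value $r=d/(d-p)$ is left out of the Baum--Katz and von Bahr--Esseen type theorems of \cite{DM}. Here $D=d$, so that a small Wasserstein dimension does not improve the exponent. It does not even save a power of the logarithm.

\begin{Proposition}\label{crit}
Let $2p<d<\infty$ and $r=d/(d-p)$. For every $\mu$ and $n\ge2$,
$$
\|W_p^p(\mu_n,\mu)\|_r\ll\|X\|_{rp}^p\Big(\frac{\log n}{n}\Big)^{p/d}.
$$
There is a purely atomic $\mu$ with $d_p^*(\mu)=2p$ and $\|X\|_{rp}<\infty$ such that, for $n$ large and every realization,
$$
W_p^p(\mu_n,\mu)\gg\Big(\frac{\log n}{n}\Big)^{p/d}(\log\log n)^{-3}\,.
$$
\end{Proposition}

\subsection{The best possible rate}

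The lower bound of \cite{WB} involves a different dimension, which vanishes for all discrete measures. The next result is a lower bound in terms of $d_p^*(\mu)$ itself.

\begin{Theorem}\label{T2}
On any Polish space, $d_p^*(\mu)\le2e_p(\mu)$. For every $2p<s<d\le\infty$, there is a compactly supported $\mu$ with $d_p^*(\mu)=s$ and $e_p(\mu)=\max\{2p,s/2\}$.
\end{Theorem}

\section{Covering conditions of Dudley type}\label{dud}

We now let the neglected mass be an arbitrary power of the radius:
\begin{equation}\label{cov}
\N_\varepsilon(\mu,\varepsilon^\beta)=O(\varepsilon^{-s})\qquad\text{as }\varepsilon\to0\,.
\end{equation}
This condition gets weaker as $\beta$ decreases. For $r=\infty$, the assumption $\|X\|_{rp,w}<\infty$ means that $|X|$ is bounded.

\begin{Theorem}\label{T3}
Let $2p<s<d\le\infty$ and $\beta>0$, and let $r\in(1,\infty]$ satisfy $1-1/r>p/d$. Put
$$
\kappa=\min\Big\{\frac ps\,,\ \frac pd+\frac{\beta}{s+\beta}\Big(1-\frac1r-\frac pd\Big)\Big\}\,.
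$$
If \eqref{cov} holds and $\|X\|_{rp,w}<\infty$, then $\E W_p^p(\mu_n,\mu)=O(n^{-\kappa})$.

If $r<\infty$, some $\mu$ satisfying these assumptions has $W_p^p(\mu_n,\mu)\gg n^{-\kappa}$ for every realization. If $r=\infty$, then for each $\kappa'>\kappa$ some compactly supported $\mu$ satisfying \eqref{cov} has $W_p^p(\mu_n,\mu)\gg n^{-\kappa'}$ for every realization.
\end{Theorem}

Thus, when $1-1/r>p/s$, the rate $n^{-p/s}$ holds for the whole class if and only if
$$
\beta\ge\frac{sp\,(1-s/d)}{s(1-1/r)-p}\,.
$$
Taking $r=\infty$, with $d=\infty$ for the upper bound and $d$ large for the lower bound, gives the following.

\begin{Corollary}\label{Cdud}
Let $s>2p$. On a bounded Polish space, \eqref{cov} with $\beta=sp/(s-p)$ implies $\E W_p^p(\mu_n,\mu)=O(n^{-p/s})$. For every smaller $\beta>0$, some compactly supported measure on a Euclidean space satisfies \eqref{cov} and $n^{p/s}W_p^p(\mu_n,\mu)\to\infty$.
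\end{Corollary}

\begin{Remark}
The same rate is obtained in \cite{D} for $p=1$ with $\beta=s/(s-2)$, and in \cite{WB} with $\beta=sp/(s-2p)$. Unlike these exponents, the optimal one stays bounded as $s\downarrow2p$.
\end{Remark}

\section{Deviations, moments and almost sure results}\label{transfer}

Let $M_n=\max_{k\le n}kW_p^p(\mu_k,\mu)$. The following theorem is needed for the positive half of Corollary \ref{answer}. It follows from classical inequalities for Banach space valued sums, once $M_n$ has been dominated by such a sum.

\begin{Theorem}\label{T4}
Let $E$ be any Polish space, let $r>1$, and assume that $\E W_p^p(\mu_n,\mu)=O(n^{-\kappa})$ for some $\kappa\in(0,1/2)$.
\begin{itemize}
\item[(a)] There is a constant $A$, depending on $\mu$, such that for $r\ne2$, $q>r$ and $x>0$,
$$
\P\big(M_n>An^{1-\kappa}+nx\big)\ll\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}+{\bf 1}_{r>2}\,\frac{\|X\|_{2p}^{pq}}{x^qn^{q/2}}\,.
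$$
\item[(b)] If $\|X\|_{rp}<\infty$, then $n^{-1}\|M_n\|_r=O(n^{-\kappa}+n^{-(r-1)/r})$.
\item[(c)] If $\|X\|_{rp}<\infty$, $\alpha\in(1-\kappa,1]$ and $\alpha r\ge1$, then for all $x>0$,
$$
\sum_{n\ge1}n^{\alpha r-2}\,\P(M_n>xn^\alpha)<\infty\,.
$$
\item[(d)] If $\|X\|_{rp}<\infty$ and $1-1/r\ge\kappa$, then $W_p^p(\mu_n,\mu)=O(n^{-\kappa})$ almost surely.
\end{itemize}
\end{Theorem}

\begin{Remark}\label{Rtransfer}
In the first case of Corollary \ref{answer} we have $1-1/r\ge p/s>p/d'$, and Theorem \ref{T4} applies with any $\kappa\in(p/d',p/s)$. Items (a), (b), (c) and (d) then imply, respectively, the deviation, moment, Baum--Katz and almost sure rates of the large dimension case of \cite{DM}, with $d'$ in place of $d$.
\end{Remark}

\section{Proofs}\label{proofs}

All the proofs go through one deterministic function. Let $S$ be the support of $\mu$, let $B(x,t)$ be the closed ball, and let $V_t(x)=\mu(B(x,t))$. For $u\in(0,1/2]$, define
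$$
h_u(x)=\inf\{t\ge0:V_t(x)>u\}\,,\qquad\Lambda(u)=\int h_u^p\,d\mu\,,\qquad
\Gamma_n=\sum_{k\ge1,\ 2^k\le2n}\sqrt{\frac{2^k}{n}}\ \Lambda(2^{-k})\,.
$$
The function $h_u$ is the pseudo-distance to $\mu$ of Chazal, Cohen-Steiner and M\'erigot \cite{CCM}. It is $1$-Lipschitz and nondecreasing in $u$. By Markov's inequality, $h_u(x)\le|x|+3\|X\|_p$.

Subsection \ref{red} reduces rates slower than $n^{-1/2}$ to estimates on $\Lambda$. This is close to the work of Boedihardjo \cite{Bo}, who controls the mean error by optimal equal-weight quantization errors. We need an explicit version that also gives maximal inequalities, so we include a proof. It uses the multiscale transport of \cite{D,DSS,BLG,FG,WB} and a standard ball-growing argument. Subsection \ref{ex} contains the basic construction. We then prove Theorems \ref{T3} and \ref{T4}, and finally the results of Section \ref{main}.

\subsection{Reduction to the function $\Lambda$}\label{red}

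\begin{Lemma}\label{low}
For all $y_1,\ldots,y_n\in E$, we have $W_p^p\big(n^{-1}\sum_i\delta_{y_i},\mu\big)\ge3^{-p}\Lambda(1/(2n))$.
\end{Lemma}

\begin{proof}
Let $u=1/(2n)$. Any coupling can be realized as $(y_I,X)$ with $I$ uniform on $\{1,\ldots,n\}$. Given $I=i$, the law of $X$ is at most $n\mu$. The open ball of center $y_i$ and radius $h_u(y_i)$ has $\mu$-measure at most $u$, hence conditional probability at most $1/2$. Therefore $\E h_u(y_I)^p\le2\E\rho(X,y_I)^p$. Since $h_u(X)\le h_u(y_I)+\rho(X,y_I)$, Minkowski's inequality gives the result.
\end{proof}

Put $\psi(v)=\min\{1,(nv)^{-1/2}\}$, $\varphi(v)=v\psi(v)$ and $t_j=16^j$ for $j\in{\mathbb Z}$.

\begin{Lemma}\label{part}
There are countable Borel partitions ${\mathcal P}_j$ of $S$, $j\in{\mathbb Z}$, into cells of positive measure and diameter at most $8t_j$, each with a distinguished cell $Q_j^0$, such that for all $n$
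\begin{equation}\label{partsum}
\sum_{j\in{\mathbb Z}}t_j^p\sum_{Q\in{\mathcal P}_j\setminus\{Q_j^0\}}\varphi(\mu(Q))\ll\Gamma_n\,.
\end{equation}
Moreover, $B(o,t_j)\cap S\subset Q_j^0$ whenever $t_j\ge3\|X\|_p$.
\end{Lemma}

\begin{proof}
Fix $t=t_j$. For $k=0,1,2,\ldots$ in turn, select points of $\{x\in E:2^{-k-1}<V_t(x)\le2^{-k}\}$ one at a time, as long as one of them is at distance greater than $4t$ from all points already selected. Each stage is finite, because the balls of radius $t$ around these points are disjoint. Call the selected points $c_0,c_1,\ldots$ Every $x\in S$ is within $4t$ of one of them, and the first such point $c$ satisfies $V_t(c)\ge V_t(x)/2$.

Assign $x\in S$ to $c_l$ if $x\in B(c_l,t)$. If there is no such $l$, assign it to the first selected point within distance $4t$. Let $Q_l$ be the cell of $c_l$, and set $Q_j^0=Q_0$. Then $Q_0\supset B(c_0,3t)\cap S$. If $V_t(x)>1/2$, then also $V_t(c_0)>1/2$, so that $\rho(x,c_0)\le2t$. Applied to $x=o$, this proves the last assertion. It also shows that $V_t\le1/2$ on $Q_l\cup B(c_l,2t)$ for $l\ge1$.

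Let $l\ge1$. On $Q_l\setminus B(c_l,t)$ we have $V_t\le2V_t(c_l)\le2\mu(Q_l)$. Since $\psi$ is nonincreasing,
\begin{equation}\label{cell}
\varphi(\mu(Q_l))\le\varphi(V_t(c_l))+\sqrt2\int_{Q_l}\psi(V_t)\,d\mu\,.
\end{equation}
Let $a=2^{p+1}$ and $w_i=\mu(B(c_l,(2-2^{-i})t))$ for $i\ge0$. As $0<w_0\le w_i\le1$, there is a first $i$ such that $w_{i+1}\le a^2w_i$. For this $i$ we have $w_i\ge a^{2i}w_0$, whence $\varphi(w_i)\ge a^i\varphi(w_0)$. On $B(c_l,(2-2^{-i})t)$ we have $V_{2^{-i-1}t}\le w_{i+1}\le a^2w_i$, whence $\psi(V_{2^{-i-1}t})\ge\psi(w_i)/a$. It follows that
\begin{equation}\label{grow}
\varphi(V_t(c_l))\le\sum_{i\ge0}a^{1-i}\int_{B(c_l,2t)}\psi(V_{2^{-i-1}t})\,d\mu\,.
\end{equation}
Let $G(t)=\int\psi(V_t){\bf 1}_{V_t\le1/2}\,d\mu$. The balls $B(c_l,2t)$ are disjoint, so \eqref{cell} and \eqref{grow} give
$$
\sum_{l\ge1}\varphi(\mu(Q_l))\ll\sum_{i\ge0}a^{-i}G(2^{-i}t)\,.
$$
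Since $a>2^p$, the left side of \eqref{partsum} is $\ll\sum_{m\in{\mathbb Z}}2^{mp}G(2^m)$. To conclude, note that
$$
\psi(v){\bf 1}_{v\le1/2}\le\sqrt2\sum_{k\ge1,\ 2^k\le2n}\sqrt{\frac{2^k}n}\,{\bf 1}_{v\le2^{-k}}\,,\qquad
\sum_{m\in{\mathbb Z}}2^{mp}{\bf 1}_{V_{2^m}(x)\le u}\le2h_u(x)^p\,,
$$
the second inequality because $V_t(x)\le u$ implies $t\le h_u(x)$.
\end{proof}

\begin{Lemma}\label{lin}
For each $n$ there is a measurable $Y:S\to\ell^1$ with $\E Y(X)=0$ and $\|Y(x)\|\le|x|^p+\|X\|_p^p$ such that the sums $T_k=\sum_{i\le k}Y(X_i)$ satisfy
$$
M_n\ll n\Gamma_n+\max_{k\le n}\|T_k\|\quad\text{a.s.}\,,\qquad\E\|T_n\|\ll n\Gamma_n\,.
$$
\end{Lemma}

\begin{proof}
We may assume that $\mu$ is not a point mass. Then $\Lambda(1/2)>0$, since the continuous function $h_{1/2}$ cannot vanish at two distinct points. Choose $J$ with $t_J^p\le\Gamma_n$. Let $K_j$ be the Markov kernel $K_j(x,\cdot)=\mu(\cdot\,|\,Q)$ for $x\in Q\in{\mathcal P}_j$. It preserves $\mu$ and moves points by at most $8t_j$. Put $L_j=K_JK_{J+1}\cdots K_j$ and
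$$
Y(x)=\big(t_j^p\,(L_j(x,Q)-\mu(Q))\big)_{j\ge J,\ Q\in{\mathcal P}_j}\,.
$$
All coordinates of $Y(X)$ are centered.

Level $j$ contributes at most $2t_j^p$ to $\|Y(x)\|$. The kernels preceding $K_j$ move $x$ by at most $8t_j/15$ in total. So, if $t_j\ge3\max\{|x|,\|X\|_p\}$, then $L_j(x,Q_j^0)=1$, and the contribution is at most $2t_j^pH(t_j)$. Summing over $j$ gives $\|Y(x)\|\ll|x|^p+\|X\|_p^p$. We divide $Y$ by the implied constant at the end of the proof.

The variable $L_j(X,Q)$ takes values in $[0,1]$ and has mean $\mu(Q)$. Hence $\E|\mu_nL_j(Q)-\mu(Q)|\le2\varphi(\mu(Q))$. The coordinate indexed by $Q_j^0$ is minus the sum of the other coordinates of level $j$. By \eqref{partsum}, $\E\|T_n\|\ll n\Gamma_n$.

Now fix $k\le n$. The signed measure $(\mu_k-\mu)L_j$ has a constant density with respect to $\mu$ on each cell of ${\mathcal P}_j$. Thus the mass $v_j$ of its positive part satisfies $\sum_{j\ge J}t_j^pv_j=\|T_k\|/(2k)$. In particular $v_j\to0$. Set $v_{J-1}=1$.

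We build a coupling by moving $\mu_k$ and $\mu$ with $K_J,K_{J+1},\ldots$ and matching them wherever they overlap. Formally, consider two measures on $S\times S$ which record initial and current positions, starting from the images of $\mu_k$ and $\mu$ on the diagonal. At step $j$, apply $K_j$ to the current positions, and let $\nu^1,\nu^2$ be the resulting second marginals. From the $i$-th measure remove the fraction $d(\nu^1\wedge\nu^2)/d\nu^i$, evaluated at the current position. The two removed parts have the same second marginal. Gluing them along it gives a measure $\pi_j$ on pairs of initial positions.

By induction, $\nu^1-\nu^2=(\mu_k-\mu)L_j$ at step $j$, so that each measure keeps mass $v_j$. Therefore $\sum_j\pi_j$ is a coupling of $\mu_k$ and $\mu$. The measure $\pi_j$ has mass at most $v_{j-1}$ and is carried by pairs at distance at most $16\sum_{i\le j}t_i\le18t_j$. Hence
$$
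W_p^p(\mu_k,\mu)\le\sum_{j\ge J}(18t_j)^pv_{j-1}\ll\Gamma_n+\|T_k\|/k\,.\qedhere
$$
\end{proof}

Taking $k=n$ in the last display gives $\E W_p^p(\mu_n,\mu)\ll\Gamma_n$. Together with Lemma \ref{low} and the monotonicity of $\Lambda$, this shows that, for $\kappa\in(0,1/2)$,
\begin{equation}\label{equiv}
\E W_p^p(\mu_n,\mu)=O(n^{-\kappa})\iff\Lambda(u)=O(u^\kappa)\iff\Gamma_n=O(n^{-\kappa})\,.
\end{equation}

\subsection{A local estimate and a family of examples}\label{ex}

Throughout this subsection, $p<d\le\infty$.

\begin{Lemma}\label{loc}
If $F\subset B(o,R)$ is a Borel set on which $h_u\le2R$, then
$$
\int_Fh_u^p\,d\mu\ll R^p\min\big\{\mu(F),\ u^{p/d}\mu(F)^{1-p/d}\big\}\,.
$$
\end{Lemma}

\begin{proof}
The bound by $R^p\mu(F)$ is clear and settles $d=\infty$. For $d<\infty$ and $t\le2R$, cover $F$ by $\ll(R/t)^d$ cubes of diameter $t$. A cube containing a point where $h_u>t$ has measure at most $u$. Thus $\mu(F\cap\{h_u>t\})\ll\min\{\mu(F),u(R/t)^d\}$. Integrate against $pt^{p-1}dt$.
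\end{proof}

Let $R_0=1+3\|X\|_p$, $C_0=B(o,R_0)$ and $C_m=B(o,2^mR_0)\setminus B(o,2^{m-1}R_0)$ for $m\ge1$. Lemma \ref{loc} applies to every Borel subset of $C_m$, with $R=2^mR_0$.

\smallskip

Our examples combine the two classical sources of slow convergence, a full-dimensional grid and a heavy tail (compare the examples in \cite{FG}). Let either $R_m=2^m$ for all $m\ge1$, or $R_m=2^{-m}$ for all $m\ge1$. Let $N_m\ge1$ be integers, and let $\tau_m>0$ satisfy $\sum_m\tau_m<1/2$. Choose a set
$$
F_m\subset\{R_m\le|x|\le3R_m/2\}
$$
of $N_m$ points with mutual distances $\gg R_mN_m^{-1/d}$. In $\R^d$ we take points of a regular grid in a cube of side $R_m/(2\sqrt d)$, and in $\ell^2$ we take orthogonal vectors of norm $R_m$. Define
\begin{equation}\label{block}
\mu=\Big(1-\sum_m\tau_m\Big)\delta_0+\sum_m\frac{\tau_m}{N_m}\sum_{x\in F_m}\delta_x\,.
\end{equation}
This measure is compactly supported when $R_m=2^{-m}$. For all $\varepsilon>0$ and $m\ge1$,
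\begin{equation}\label{blockcov}
\N_\varepsilon\Big(\mu,\sum_{i>m}\tau_i\Big)\le1+\sum_{i\le m}N_i\,.
\end{equation}

\begin{Lemma}\label{blockL}
For the measure \eqref{block} and $u\in(0,1/2]$,
$$
\Lambda(u)\asymp\sum_{m:\ \tau_m/N_m\le u}R_m^p\min\big\{\tau_m,\ u^{p/d}\tau_m^{1-p/d}\big\}\,.
$$
\end{Lemma}

\begin{proof}
The function $h_u$ vanishes at $0$, and on $F_m$ if $\tau_m/N_m>u$. Since $h_u(x)\le|x|$, Lemma \ref{loc} gives the upper bound.

Now let $\tau_m/N_m\le u$, $x\in F_m$ and $t<R_m/4$. The only atoms in $B(x,t)$ belong to $F_m$. If $d=\infty$, there is just one. If $d<\infty$, a comparison of volumes shows that there are at most $\max\{1,CN_m(t/R_m)^d\}$. In both cases $V_t(x)\le u$ as soon as $t\le cR_m\min\{1,(u/\tau_m)^{1/d}\}$, with $c=c(d)>0$. This gives the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\noindent$\bullet$ \emph{Upper bound.} By monotonicity, \eqref{cov} gives $\N_t(\mu,t^\beta)\le Kt^{-s}$ for some $K$ and all $t\le1$. A ball of radius $t$ containing a point where $h_u>2t$ has measure at most $u$. Hence
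$$
\mu(h_u>2t)\le t^\beta+Kut^{-s}\qquad(0<t\le1)\,.
$$
Put $\varepsilon=u^{1/(s+\beta)}$ and $\tau=\varepsilon^\beta=u^{\beta/(s+\beta)}$. For $t\le\varepsilon$ we have $t^\beta\le ut^{-s}$, so that $\mu(h_u>2t)\le\min\{1,(K+1)ut^{-s}\}$. Since $s>p$,
$$
\int\min\{h_u,2\varepsilon\}^p\,d\mu=O(u^{p/s})\,.
$$
The set $F=\{h_u>2\varepsilon\}$ has measure at most $(K+1)\tau$. If $r<\infty$, then $\mu(F\cap C_m)=O(\min\{\tau,2^{-mrp}\})$. Lemma \ref{loc} and the inequality $r(1-p/d)>1$ give
$$
\int_Fh_u^p\,d\mu=O\Big(u^{p/d}\sum_{m\ge0}2^{mp}\min\{\tau,2^{-mrp}\}^{1-p/d}\Big)=O\big(u^{p/d}\tau^{1-1/r-p/d}\big)\,.
$$
If $r=\infty$, only finitely many $C_m$ have positive measure, and the same bound holds. Thus $\Lambda(u)=O(u^\kappa)$. As $\kappa<1/2$, we conclude by \eqref{equiv}.

\smallskip

\noindent$\bullet$ \emph{Lower bound when $\kappa=p/s$.} Let $k=d$ if $d<\infty$, and let $k>s$ be any integer otherwise. Let $\mu$ be the product of $k$ copies of the natural measure on a symmetric self-similar Cantor set of dimension $s/k$. Its support is covered by $\ll\varepsilon^{-s}$ balls of radius $\varepsilon\le1$, and $V_t\ll t^s$. So \eqref{cov} holds, $h_u\gg u^{1/s}$, and Lemma \ref{low} applies. This example also proves Theorem \ref{T1}(iii), including for $s=2p$.

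\smallskip

\noindent$\bullet$ \emph{Lower bound when $\kappa<p/s$.} For $b\ge1$, take \eqref{block} with
$$
\tau_m=2^{-bm}/4\,,\qquad N_m=\lceil2^{bms/\beta}\rceil\,.
$$
Applying \eqref{blockcov} with the least $m$ such that $2^{-bm}\le\varepsilon^\beta$ gives \eqref{cov}. For small $u$, let $m$ be the least index with $\tau_m/N_m\le u$. Then $\tau_m\asymp u^{\beta/(s+\beta)}$, so $\tau_m\ge u$, and Lemma \ref{blockL} yields
$$
\Lambda(u)\gg u^{p/d}R_m^p\tau_m^{1-p/d}\,.
$$
If $r<\infty$, choose $R_m=2^m$ and $b=rp$. Then $\|X\|_{rp,w}<\infty$ and $R_m^p\asymp\tau_m^{-1/r}$, so that $\Lambda(u)\gg u^\kappa$. If $r=\infty$, choose $R_m=2^{-m}$. Then $R_m^p\asymp\tau_m^{p/b}$, so that $\Lambda(u)\gg u^{\kappa'}$ for $b$ large. These bounds extend to all $u\le1/2$ by monotonicity, and Lemma \ref{low} ends the proof. \qed

\subsection{Proof of Theorem \ref{T4}}

We use de Acosta's inequality \cite[Theorem 2.1]{A}: if $q\ge1$ and $T_n$ is a sum of independent random vectors $Z_i\in{\mathbb L}^q$ with values in a separable Banach space, then
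$$
\E\big|\,\|T_n\|-\E\|T_n\|\,\big|^q\ll\sum_i\E\|Z_i\|^q+{\bf 1}_{q>2}\Big(\sum_i\E\|Z_i\|^2\Big)^{q/2}.
$$
If the $Z_i$ are centered, $(\|T_k\|-\E\|T_n\|)_+$, $k\le n$, is a submartingale. By Doob's inequality, for $q>1$ the same bound holds for $\E\max_{k\le n}(\|T_k\|-\E\|T_n\|)_+^q$. Lemma \ref{lin} therefore gives, for every $\mu$ and $r>1$,
\begin{equation}\label{mom}
n^{-1}\|M_n\|_r\ll\Gamma_n+n^{-(r-1)/r}\|X\|_{rp}^p+{\bf 1}_{r>2}\,n^{-1/2}\|X\|_{2p}^p\,.
\end{equation}
By \eqref{equiv}, $\Gamma_n=O(n^{-\kappa})$, and (b) follows.

Let $\xi_i=|X_i|^p+\|X\|_p^p$ and $\xi=\xi_1$. For $y>0$, let $\eta(y)=\E(\xi{\bf 1}_{\xi>y})$, and let $T_k'$ be the centered partial sums of the $Y(X_i){\bf 1}_{\xi_i\le y}$. Then $\E\|T_n'\|\le\E\|T_n\|+2n\eta(y)$. On the event $\{\max_{i\le n}\xi_i\le y\}$ we have $\|T_k\|\le\|T'_k\|+n\eta(y)$ for all $k\le n$. Applying the maximal inequality above to $T_k'$, we get, for $q\ge2$, some $C=C(p)$ and some $A$ depending on $\mu$,
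\begin{multline}\label{trunc}
\P\big(M_n>An^{1-\kappa}+C(y+n\eta(y))\big)\\
\ll n\P(\xi>y)+\frac{n\,\E(\xi^q{\bf 1}_{\xi\le y})}{y^q}+\Big(\frac{n\,\E(\xi^2{\bf 1}_{\xi\le y})}{y^2}\Big)^{q/2}.
\end{multline}

To prove (a), let $w=\sup_tt^r\P(\xi>t)\ll\|X\|_{rp,w}^{rp}$. We may assume that $nwy^{-r}\le1$, the bound being trivial otherwise. Then $n\eta(y)\ll y$. For $q>r$, the first two terms on the right of \eqref{trunc} are $\ll nwy^{-r}$. If $r<2$, take $q=2$, so that the last two terms coincide. If $r>2$, bound the last one using $\E\xi^2\ll\|X\|_{2p}^{2p}$. It remains to take for $y$ a small multiple of $nx$.

Finally, suppose that $\E\xi^r<\infty$, $\alpha\in(1/2,1]$ and $\alpha r\ge1$, and take $y=xn^\alpha$. Then $n\eta(y)\le ny^{1-r}\E(\xi^r{\bf 1}_{\xi>y})=o(y)$. By Fubini's theorem, for $q>r$ the first two terms of \eqref{trunc} are summable against $n^{\alpha r-2}$. So is the last one: take $q=2$ if $r<2$, and $q$ large if $r\ge2$. Hence, for all $x>0$,
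$$
\sum_nn^{\alpha r-2}\,\P\big(M_n>An^{1-\kappa}+xn^\alpha\big)<\infty\,.
$$
This proves (c). For (d), use it with $\alpha=1-\kappa$ and with $1/\alpha$ in place of $r$. Since $M_n$ is nondecreasing, we obtain $\sum_j\P(M_{2^j}>2(A+1)2^{j\alpha})<\infty$, and the Borel--Cantelli lemma gives $M_n=O(n^\alpha)$ almost surely. \qed

\subsection{Proofs of Theorem \ref{T1} and Proposition \ref{crit}}

Put $a=1-1/r-p/d\ge0$ and $\beta(s)=sp/(s-2p)$. The function $\beta$ is decreasing on $(2p,\infty)$, and $\beta(s)/(s+\beta(s))=p/(s-p)$.

\smallskip

\noindent$\bullet$ \emph{Upper bounds, $a>0$.} If $d_p^*(\mu)\le s<s'<d$, then \eqref{cov} holds with exponents $s'$ and $\beta(s')$. By Theorem \ref{T3} and \eqref{convex}, $e_p(\mu)\le\max\{s',D(s',r,d)\}$. Letting $s'\downarrow s$ proves (i).

\smallskip

\noindent$\bullet$ \emph{Upper bounds, $a=0$.} Here $d<\infty$, $r<2$ and $D=d$. Let $k=\lceil(rp)^{-1}\log_2(1/u)\rceil$. By Lemma \ref{loc},
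$$
\Lambda(u)\ll R_0^p\Big(u^{p/d}\sum_{m\le k}\big(2^{mrp}\mu(C_m)\big)^{1/r}+\sum_{m>k}2^{mp}\mu(C_m)\Big)\,.
$$
Under a weak moment of order $rp$, this is $O(u^{p/d}\log(1/u))$, and (i) follows from \eqref{equiv}.

For the inequality of Proposition \ref{crit}, we may assume by scaling that $\|X\|_{rp}=1$. Then $R_0\le4$ and $\sum_m2^{mrp}\mu(C_m)\ll1$, so H\"older's inequality gives $\Lambda(u)\ll(u\log(1/u))^{p/d}$. Since $p/d<1/2$, we have $\Gamma_n\ll(n^{-1}\log n)^{p/d}$ for $n\ge2$, and \eqref{mom} applies.

\smallskip

\noindent$\bullet$ \emph{The counterexample.} Let $b=rp$, $\sigma=(s-2p)/p$, $\ell_m=m\log^2(m+2)$ and $g_m=2^{m/\log(m+2)}$. Take \eqref{block} with
$$
R_m=2^m\,,\qquad\tau_m=\frac{2^{-bm}}{4\ell_m}\,,\qquad N_m=\lceil2^{\sigma bm}g_m\rceil\,.
$$
Since $\sum1/\ell_m<\infty$, we have $\|X\|_{rp}<\infty$. Let $s'>s$, and let $m$ be the least index with $2^{-bm}\le\varepsilon^{\beta(s')}$. By \eqref{blockcov},
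$$
\N_\varepsilon(\mu,\varepsilon^{\beta(s')})\le1+mN_m=\varepsilon^{-\sigma\beta(s')+o(1)}\,,\qquad\text{where}\quad\sigma\beta(s')=s'\,\frac{s-2p}{s'-2p}<s'\,.
$$
Hence $d_p^*(\mu)\le s$.

Suppose first that $a>0$. For small $u$, let $m$ be the least index with $\tau_m/N_m\le u$. Then
$$
u\asymp\frac{\tau_m}{N_m}\asymp\frac{2^{-(1+\sigma)bm}}{\ell_mg_m}\,,
$$
and $\tau_m\ge u$ because $N_m\to\infty$. With $\lambda=1/(1+\sigma)=p/(s-p)$, we get $2^{-bm}\gg(ug_m)^\lambda$. By Lemma \ref{blockL} and \eqref{convex},
$$
\Lambda(u)\gg u^{p/d}\,2^{mp}\tau_m^{1-p/d}\gg u^{p/d}\,\frac{2^{-abm}}{\ell_m}\gg u^{p/D}\,\frac{g_m^{a\lambda}}{\ell_m}\,.
$$
The last factor tends to infinity as $u\to0$, so (ii) follows from Lemma \ref{low}.

Suppose now that $a=0$. Use the same measure with $\sigma=0$, so that $d_p^*(\mu)=2p$. For small $u$, let $k$ be the largest index with $\tau_k\ge u$; then $k\asymp\log(1/u)$. If $k-k/(4b\log k)\le m\le k$, then
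$$
1\le\frac{\tau_m}u\le\frac{\tau_m}{\tau_{k+1}}\ll2^{k/(4\log k)}=o(g_m)\,,
$$
so that $\tau_m/N_m\le u\le\tau_m$. Each such $m$ contributes $u^{p/d}(4\ell_m)^{-1/r}$ to the sum in Lemma \ref{blockL}. Therefore
$$
\Lambda(u)\gg u^{p/d}\,\frac{k}{\log k}\,(k\log^2k)^{-1/r}\gg\frac{(u\log(1/u))^{p/d}}{(\log\log(1/u))^3}\,.
$$
By Lemma \ref{low}, this proves the lower bound of Proposition \ref{crit} and the remaining case of (ii). Item (iii) was proved with Theorem \ref{T3}. \qed

\subsection{Proof of Corollary \ref{answer}}

By \eqref{Ddef}, $D\le s$ if and only if $r\ge r_*(s,d)$. In that case $e_p(\mu)\le s$ by Theorem \ref{T1}(i). Moreover $1/r\le p/s+(s-2p)/s=1-p/s$, so items (b) and (d) of Theorem \ref{T4} apply with $\kappa=p/d'$.

In the other case, \eqref{convex} gives $p/d\le p/D\le1-1/r$. So $D\le d$, and the denominator in the statement is $O(n^{-p/D})$ for $d'<D$. We conclude by Theorem \ref{T1}(ii). \qed

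\subsection{Proof of Theorem \ref{T2}}

For $s>2p$ and $\beta=sp/(s-2p)$, we shall use the identity
\begin{equation}\label{ident}
\frac{p+\beta}{s+\beta}=\frac{2p}s\,.
\end{equation}

\noindent$\bullet$ \emph{The inequality.} Suppose that $e_p(\mu)<\infty$. Let $s>2e_p(\mu)$ and $2p/s<\kappa<p/e_p(\mu)$. Then $\kappa<1/2$, and $\Gamma_n=O(n^{-\kappa})$ by \eqref{equiv}. For small $\varepsilon$, choose $j$ with $8t_j\le\varepsilon<128t_j$, and let $n=\lceil\varepsilon^{-s-\beta}\rceil$. Since $\varphi(v)\ge\min\{v,1/n\}$, \eqref{partsum} and \eqref{ident} give
$$
\sum_{Q\in{\mathcal P}_j\setminus\{Q_j^0\}}\min\{\mu(Q),1/n\}=O\big(\varepsilon^{\kappa(s+\beta)-p}\big)=o(\varepsilon^\beta)\,.
$$
Discard the cells other than $Q_j^0$ whose measure is less than $1/n$. Their total measure is $o(\varepsilon^\beta)$. The remaining cells have diameter at most $\varepsilon$, and their number is $1+o(n\varepsilon^\beta)=o(\varepsilon^{-s})$. Thus $\N_\varepsilon(\mu,\varepsilon^\beta)\le\varepsilon^{-s}$ for small $\varepsilon$, and $d_p^*(\mu)\le s$.

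\smallskip

\noindent$\bullet$ \emph{The example.} Let $2p<s<d$ and $\varepsilon_m=2^{-m/(1-s/d)}$. Take \eqref{block} with
$$
R_m=2^{-m}\,,\qquad\tau_m=\varepsilon_m^\beta/4\,,\qquad N_m=\lceil\varepsilon_m^{-s}\rceil\,,
$$
so that $R_mN_m^{-1/d}\asymp\varepsilon_m$. By \eqref{blockcov}, $\N_\varepsilon(\mu,\varepsilon^\beta)=O(\varepsilon^{-s})$, whence $d_p^*(\mu)\le s$.

If $\varepsilon=c\varepsilon_m$ with $c$ small, a ball of radius $\varepsilon$ contains at most one point of $F_m$. For $s'\in(2p,s)$ and $m$ large we have $\varepsilon^{\beta(s')}\le\tau_m/2$, so that $\N_\varepsilon(\mu,\varepsilon^{\beta(s')})\ge N_m/2\gg\varepsilon^{-s}$. Hence $d_p^*(\mu)=s$.

Finally, let $u_m=\tau_m/N_m\asymp\varepsilon_m^{s+\beta}$. By Lemma \ref{blockL} and \eqref{ident},
$$
\Lambda(u)\ll\sum_{m:\,u_m\le u}\varepsilon_m^{p+\beta}\Big(\frac u{u_m}\Big)^{p/d}\ll u^{p/d}\sum_{m:\,u_m\le u}u_m^{2p/s-p/d}\ll u^{2p/s}\,.
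$$
By \eqref{equiv}, $e_p(\mu)\le\max\{2p,s/2\}$. The reverse inequality follows from the first part. \qed

\begin{thebibliography}{99}

\bibitem{A} A. de Acosta, Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.} 9 (1981), 157--161.

\bibitem{Bo} M. T. Boedihardjo, Optimality of empirical measures as quantizers. arXiv:2508.02615.

\bibitem{BLG} E. Boissard and T. Le Gouic, On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50 (2014), 539--563.

\bibitem{CBB} S. Chakraborty, Q. Berthet and P. L. Bartlett, Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.

\bibitem{CCM} F. Chazal, D. Cohen-Steiner and Q. M\'erigot, Geometric inference for probability measures. \emph{Found. Comput. Math.} 11 (2011), 733--751.

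\bibitem{DFM} J. Dedecker, A. Fischer and B. Michel, Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133.

\bibitem{DM} J. Dedecker and F. Merlev\`ede, Behavior of the empirical Wasserstein distance in $\R^d$ under moment conditions. \emph{Electron. J. Probab.} 24 (2019); arXiv:1807.09031.

\bibitem{DSS} S. Dereich, M. Scheutzow and R. Schottstedt, Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013), 1183--1203.

\bibitem{D} R. M. Dudley, The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969), 40--50.

\bibitem{FG} N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{SH} T. Staudt and S. Hundrieser, Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499.

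\bibitem{WB} J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25 (2019), 2620--2648.

\end{thebibliography}

\end{document}
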